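# Obstructing Classification via Projection: A Proof by Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can often recover a sensitive property from a vector representation of data. Projecting the data may prevent this, but may also destroy information that we want to keep. Haghighatkhah, Meulemans, Speckmann, Urhausen, and Verbeek considered points in $\mathbb{R}^d$ with $k$ strictly linearly separable binary properties. They proved that, if all $2^k$ combinations of values occur, then one projection can destroy the strict separability of a chosen property and retain the separating hyperplanes of all others. Their proof uses Kirchberger's theorem and general position. We give a short proof that needs neither, and whose only geometric operation is intersecting a segment with a hyperplane. Given the hyperplanes, $2^k-2$ such intersections produce the projection.

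**Keywords:** projection, linear separability, convexity

## 1 Introduction

Vector representations such as word embeddings encode many properties at once, and some of these should not influence the decisions made from the data. One way to hide such a property is to project the data to a hyperplane. The direction must be chosen with care: it should mix the two classes of the sensitive property and keep the classes of every other property apart.

Haghighatkhah *et al.* [2, Theorem 6] showed that such a direction exists for linear classifiers if every combination of property values occurs. They first map the points to the span of the normals of the hyperplanes to be retained. A separation argument shows that the convex hulls of the two sensitive classes meet there. Kirchberger's theorem [4] reduces this intersection to $k+1$ points, which are lifted back to $\mathbb{R}^d$ and used to define two flats. By general position the flats meet in one point, which determines the direction. Finally, an affine map carries the intersection of the hulls over to the projected data. This is the only earlier proof that we know of. Our numbering and comparisons refer to the arXiv version of [2]; we have not been able to consult the full journal version.

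Later work chooses projections from statistics of the classes. Haghighatkhah, Fokkens, Sommerauer, Speckmann, and Verbeek [1] project along the difference of the two class means or Tukey medians. These directions need not retain any prescribed hyperplane. Holstege *et al.* [3] use an oblique projection that retains the covariance with a second label, which is a different guarantee.

We combine two known ideas. The first is to project along a line through one point of each convex hull, as in [1] and [2, Lemma 3]. The second is the folklore fact that a convex set meeting every orthant contains the origin, which is also a step in [2]. We prove the form we need by slicing with one hyperplane at a time. This technique is standard as well: see Lawrence [5] for the orthants met by a convex set, and Yang [6] for an induction of the same kind. Our contribution is the observation that, if the slicing is done in the original space, then it yields two points that already determine the projection.

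**Problem statement.** We use the notation of [2]. Let $P\subset\mathbb{R}^d$ consist of $n$ points, with *properties* $a_1,\dots,a_k\colon P\to\{-1,1\}$. The *label* of $p\in P$ is $(a_1(p),\dots,a_k(p))$. The property to be hidden is $a_1$, and its two classes are $P_-$ and $P_+$. We write $CH(\cdot)$ for the convex hull.

Property $a_i$ is *strictly linearly separable* if there is an affine function $h_i(x)=v_i\cdot x-c_i$ with
$$a_i(p)\,h_i(p)>0\qquad\text{for all }p\in P.$$
The zero set of $h_i$ is the *separating hyperplane* $H_i$. The *projection along* a unit vector $w$ is the linear map $x\mapsto x'=x-(x\cdot w)w$ onto $w^\perp$. For fixed $H_2,\dots,H_k$, it is *separation preserving* if $w$ is parallel to all of them. In that case
$$h_i(p')=h_i(p)-(p\cdot w)(v_i\cdot w)=h_i(p)\qquad(2\le i\le k),$$
so these hyperplanes classify the projected points exactly as they did the original ones.

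**Contributions and organization.** In Section 2 we prove the theorem of [2] from these definitions alone, for arbitrary separating hyperplanes and without general position. We then turn the proof into an algorithm. In Appendix A we show that the same construction also rules out non-strict separation, for which [2] uses an additional perturbation argument.

## 2 Linear separability

Consider first $k=2$, with all four labels present. Then $P_-$ has a point on each side of $H_2$, and the segment between them crosses $H_2$ in a point $x_-$. In the same way $P_+$ gives a point $x_+$. The line through $x_-$ and $x_+$ lies in $H_2$, and projecting along it makes the two segments meet. The general proof has the same two steps:

1. We use segments to find a point of $H_2\cap\dots\cap H_k$ in each of $CH(P_-)$ and $CH(P_+)$.
2. We project along the line through these two points.

**Theorem 1.** *Let $P\subset\mathbb{R}^d$ have properties $a_1,\dots,a_k$, strictly separated by hyperplanes $H_1,\dots,H_k$, and suppose that all $2^k$ labels occur. Then there is a separation preserving projection along a unit vector $w$ after which $a_1$ is not strictly linearly separable.*

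**Proof.** Let $C_1$ be either $CH(P_-)$ or $CH(P_+)$, and let $C_j=C_{j-1}\cap H_j$ for $2\le j\le k$. These sets are convex. We claim that, *for every choice of signs $\pm$ for $h_{j+1},\dots,h_k$, the set $C_j$ contains a point with those signs.* For $j=1$ this holds because all labels occur. For $j\ge2$, induction gives two points of $C_{j-1}$ that both have the chosen signs and lie on opposite sides of $H_j$. The segment between them stays in $C_{j-1}$, has the chosen signs throughout, and crosses $H_j$. The crossing point proves the claim.

For $j=k$ the claim says that $C_k$ is nonempty. Hence $H_2\cap\dots\cap H_k$ contains points $x_-\in CH(P_-)$ and $x_+\in CH(P_+)$. They are distinct, as $h_1(x_-)<0<h_1(x_+)$. Let
$$w=\frac{x_+-x_-}{\|x_+-x_-\|}.$$
Each of $H_2,\dots,H_k$ contains both points and is therefore parallel to $w$, so the projection is separation preserving. It is linear and sends $x_-$ and $x_+$ to the same point, which thus lies in both $CH(P'_-)$ and $CH(P'_+)$. An affine function that is negative on $P'_-$ and positive on $P'_+$ would be both negative and positive at this point. So $a_1$ is no longer strictly linearly separable. ∎

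To obtain $v_i\cdot w=0$ we need only $h_i(x_-)=h_i(x_+)$. The second paragraph of the proof therefore also covers the extension to missing labels noted in [2]: it suffices that the orthogonal projections of $CH(P_-)$ and $CH(P_+)$ onto the span of $v_2,\dots,v_k$ intersect.

**Computation.** Suppose that $h_2,\dots,h_k$ are given, and select one point for each label. For $j=2,\dots,k$, pair up the current points whose labels differ only in $a_j$. Replace each pair $p,q$, where $h_j(p)<0<h_j(q)$, by the crossing point
$$\frac{h_j(q)\,p-h_j(p)\,q}{h_j(q)-h_j(p)}.\tag{1}$$
This is the cancellation step familiar from Fourier–Motzkin elimination. The new point inherits the label of the pair with the entry $a_j$ deleted. After the last round two points remain, and they serve as $x_-$ and $x_+$.

Selecting the points takes $O(nk)$ operations. We then evaluate (1) exactly $2^k-2$ times, with $O(d)$ arithmetic operations each. Since $2^k\le n$, the total is $O(nd)$ in the setting $k\le d$ of [2]. The construction in [2], also starting from given hyperplanes, solves a linear program and then a sequence of linear systems.

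## 3 Conclusion

When all labels occur, the convex hull of each sensitive class meets the intersection of the hyperplanes to be retained. Any line joining the two hulls inside this intersection gives the desired projection. There is thus no need to pass to an auxiliary space, to extract a small witness there, or to lift that witness back.

Our argument is specific to linear separability, where one common point of two convex hulls obstructs every classifier. It does not replace the Helly-type arguments that [2] develops for more general classifiers.

## A Eliminating degeneracy

Theorem 1 leaves open the possibility that the projected hulls only touch. We say that $a_1$ is (non-strictly) *linearly separable* after projection along $w$ if there is a function $g(x)=v\cdot x-c$, with $\|v\|=1$ and $v\perp w$, such that $a_1(p)\,g(p')\ge0$ for all $p\in P$. In [2, Appendix A] this is excluded by perturbing $w$. Here it suffices to choose the starting points well, so the projection remains separation preserving.

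**Lemma 2.** *In the setting of Theorem 1, suppose that $P$ is not contained in a hyperplane. Start the computation of Section 2 from the centroids of the $2^k$ label classes. Then the resulting projection is separation preserving, and after it $a_1$ is not linearly separable.*

**Proof.** Each centroid lies in the appropriate hull $CH(P_\pm)$ and has the same signs as the points of its label class, so the proof of Theorem 1 applies. Both coefficients in (1) are positive, and every current point is used in each round. Hence $x_\pm=\sum_{p\in P_\pm}\lambda_p\,p$ are convex combinations with all $\lambda_p>0$.

Suppose that $g$ is as above. Since $v\perp w$, we have $g(p')=g(p)$ for all $p\in P$, and
$$0=g(x_+)-g(x_-)=\sum_{p\in P}\lambda_p\,a_1(p)\,g(p).$$
Every term is nonnegative, so every term is zero. Then $P$ lies in the hyperplane $g=0$, a contradiction. ∎

If in addition any $d$ points of $P$ are affinely independent, then a small perturbation also puts the projected points in general position, as in [2]. Indeed, consider the pairs of unit vectors $(u,v)$ with $u\perp v$ and $\max_{p\in P_-}v\cdot p\le\min_{p\in P_+}v\cdot p$. They form a compact set, so the directions $u$ that leave $a_1$ linearly separable form a closed set. By Lemma 2 this set misses $w$. Every $u$ close enough to $w$ therefore makes $a_1$ inseparable, and by continuity it keeps $a_2,\dots,a_k$ strictly separable. Choose such a $u$ that is parallel to none of the finitely many hyperplanes spanned by $d$ points of $P$. Any $d$ points then remain affinely independent after projection.
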